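\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\G}{\mathcal G_\alpha(\delta,\rho)}
\newcommand{\ha}{\widehat\alpha}

\title{A short proof of concept retrieval in hierarchical Hopfield models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
How much has to be known about the hidden layer of a hierarchical Hopfield model to guarantee that a stored concept is retrieved? We give a short proof of the retrieval theorem of Heydenreich, Hirsch and L\"owe, with its original hypotheses and constants, based on one sampling inequality. Applied to the set of active strokes, the same inequality shows that the expected numbers of first-layer errors are all one needs to know. This proves retrieval without a margin condition, a good event or an estimate on overlaps between concepts, and it reaches the optimal range $P=o(M^L)$ for $P$ concepts made of $L$ out of $M$ strokes. We also treat concepts of variable size.
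\end{abstract}

\maketitle

\section{Introduction}

An associative memory stores a collection of patterns and returns one of them in response to a cue. Since the work of Hopfield \cite{Hop}, the basic problem about such a memory has been to find how many random patterns it can hold. The answer depends on the patterns and on the architecture. For sparse patterns we refer to \cite{GHLV,LV,WBL}, and for networks with hidden layers to \cite{KH}.

Heydenreich, Hirsch and L\"owe \cite{HHL} combined sparsity and hierarchy. Their network has $N$ feature units, stores $M$ sparse \emph{strokes}, and builds $P$ \emph{concepts} from $L$ strokes each. A first layer detects strokes by thresholding, and a second layer outputs the concept with the most detected strokes. Their main theorem \cite[Theorem~5.2]{HHL} bounds the retrieval error under a margin condition. The bound involves the overlaps between concepts and a \emph{good event}, on which the first layer makes few mistakes.

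Their argument has two stages. The theorem itself comes from a separation estimate for the scores and an overlap bound \cite[Proposition~5.1, Lemma~6.1]{HHL}. Its hypothesis on the good event is then verified by truncating the weight of the cue, conditioning on the cue, dominating the number of false positives by a binomial variable, and estimating factorial moments \cite[Propositions~5.4, 5.5, Lemmas~6.2--6.5]{HHL}. We know of no other proof.

Our starting point is the question: \emph{Where do the strokes of the winning concept lie?} One answer is that most of them lie in the target. Together with a sampling inequality, this gives all assertions of \cite[Theorem~5.2]{HHL} in a few lines. A second answer is that, if no stroke of the target is missed, all of them are active. The set of active strokes is independent of the competing concepts, so the same sampling inequality applies to it and gives
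\begin{equation}\label{eq:intro}
\PP(\text{retrieval fails})\le Lq_-+P^{1/L}\Bigl(\frac LM+q_+\Bigr).
\end{equation}
Here $q_-$ and $q_+$ are explicit bounds for the probabilities that a \emph{single} stroke is missed or is falsely detected.

Let us say precisely what becomes simpler. For the two finite-size inequalities in \cite[Theorem~5.2]{HHL} the original proof is already elementary. Ours is shorter but rests on the same two principles, a comparison of scores and a union bound. The method changes for the conclusion that retrieval succeeds. The proof of \eqref{eq:intro} replaces both stages above. It uses no margin and no overlaps between concepts, and it needs no information on the joint law of the first-layer errors. Thus the truncation, the conditioning on the cue, the domination and the factorial moments all disappear. The conclusion is also stronger: the condition $P=o(M^{t+1})$ of \cite{HHL}, with $t<L$ limited by the margin, relaxes to $P=o(M^L)$, which is necessary.

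The tools are borrowed from information theory. Inequality \eqref{eq:winner} below is the usual triangle inequality for nearest-neighbour decoding. Conditioning on the received word and truncating a union bound over the other codewords is the random coding argument, in the form given by Polyanskiy, Poor and Verd\'u \cite{PPV}. Replacing the truncation by a fractional power is Gallager's device \cite{Gal}. We average a false stroke and the cue together, feature by feature, as in the analysis of the COMP algorithm in group testing \cite[Chapter~2]{AJS}. Everything we use is proved below.

\medskip
\paragraph{\bf Organisation.} Section~\ref{sec:model} recalls the model. The results for a fixed concept size are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}. A reader interested only in \cite[Theorem~5.2]{HHL} will find its complete proof in Section~\ref{sec:main-proof}. Section~\ref{sec:var} deals with variable sizes.

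\section{The Stroke--Concept Memory}\label{sec:model}

We follow the notation of \cite{HHL}, but write $N$ for their $N_f$. Throughout, $N,P\ge2$ and $1\le L\le M$. Limits are taken as $N\to\infty$, with $M=M(N)$, $P=P(N)$ and all other parameters fixed.

\subsection{Strokes and concepts}
The strokes $\xi^1,\dots,\xi^M\in\{0,1\}^N$ have independent Bernoulli entries with parameter $p=(\log N)/N$. The concepts are $L$-element sets $S_1,\dots,S_P\subseteq\{1,\dots,M\}$. Unless stated otherwise we use the \emph{i.i.d.\ concept model}, in which these sets are uniform, independent of each other and independent of the strokes. We fix a \emph{target} $\alpha\le P$ and call the other concepts \emph{competitors}. The cue is
\[
\eta^{(\alpha)}_i:=\bigvee_{\nu\in S_\alpha}\xi_i^\nu,\qquad i=1,\dots,N.
\]

\subsection{Retrieval and its errors}
Let $\theta=\kappa\log N$ with $0<\kappa<1$. The first layer produces the set of \emph{active} strokes
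\[
X:=\{\mu\le M: O_\mu\ge\theta\},\qquad O_\mu:=\sum_{i=1}^N\eta_i^{(\alpha)}\xi_i^\mu .
\]
The second layer outputs a maximiser $\ha$ of the score $H_\beta:=|S_\beta\cap X|$ over $\beta\le P$. Ties are broken by an arbitrary, possibly randomised, rule that is not told the index of the target.

The numbers of false negatives and false positives are $F_-:=|S_\alpha\setminus X|$ and $F_+:=|X\setminus S_\alpha|$. For $\delta\in(0,1)$ and $\rho\in\mathbb N_0$, the good event and the largest overlap with the target are
\[
\G:=\{F_-\le\delta L,\ F_+\le\rho\},\qquad
t_*^{(\alpha)}:=\max_{\beta\ne\alpha}|S_\beta\cap S_\alpha|.
\]

\section{Results for a fixed concept size}\label{sec:results}

We first state the theorem of Heydenreich, Hirsch and L\"owe in full, and then a version in which the auxiliary parameters no longer appear.

\subsection{Retrieval under a margin condition}

\begin{theorem}[{Retrieving concepts, \cite[Theorem~5.2]{HHL}}]\label{thm:main}
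Let $t\in\{0,\dots,L-1\}$ satisfy $t+\rho<(1-\delta)L$. For every $\alpha$, and for any distribution of the $L$-element sets $S_1,\dots,S_P$,
\begin{equation}\label{eq:success}
\PP(\ha=\alpha)\ge1-\PP\bigl(t_*^{(\alpha)}\ge t+1\bigr)-\PP\bigl(\G^c\bigr).
\end{equation}
In the i.i.d.\ concept model,
\begin{equation}\label{eq:overlap}
\PP\bigl(t_*^{(\alpha)}\ge t+1\bigr)\le P\binom L{t+1}\Bigl(\frac LM\Bigr)^{t+1}.
\end{equation}
Hence $\max_{\alpha\le P}\PP(\ha\ne\alpha)\to0$ whenever the right-hand side of \eqref{eq:overlap} and $\max_{\alpha\le P}\PP(\G^c)$ both tend to zero.
\end{theorem}

\subsection{Retrieval without a margin condition}
Put
\[
I:=1-\kappa+\kappa\log\kappa=\int_\kappa^1\log\frac1s\,ds>0,\qquad
q_-:=N^{-I},\qquad
q_+:=\Bigl(\frac{L(\log N)^2}N\Bigr)^{\theta}.
\]
Then $q_-\to0$, and $q_+=\exp(-(\kappa+o(1))(\log N)^2)$ decays faster than every power of $N$.

\begin{theorem}[First moments suffice]\label{thm:direct}
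For every $\alpha$,
\begin{equation}\label{eq:means}
\EE F_-\le Lq_-,\qquad \EE F_+\le Mq_+,
\end{equation}
and
\begin{equation}\label{eq:direct}
\PP(\ha\ne\alpha)\le Lq_-+P^{1/L}\Bigl(\frac LM+q_+\Bigr).
\end{equation}
\end{theorem}

By Markov's inequality, \eqref{eq:means} gives
\[
\PP\bigl(\G^c\bigr)\le\PP(F_-+F_+\ge1)\le Lq_-+Mq_+
\]
for all $\delta$ and $\rho$. So the hypothesis on the good event in Theorem~\ref{thm:main} holds whenever $M$ grows at most polynomially, which is the asymptotic conclusion of \cite[Proposition~5.5]{HHL}. The argument also determines how many concepts can be stored.

\begin{corollary}[Capacity]\label{cor:capacity}
Suppose that $P$ grows at most polynomially in $N$, or that $\max_{\alpha\le P}\PP(\G^c)\to0$ for some $\delta$ and $\rho$. Then
\[
\max_{\alpha\le P}\PP(\ha\ne\alpha)\to0\qquad\text{if and only if}\qquad P=o(M^L).
\]
\end{corollary}

Since $t+1\le L$, the corollary contains the last assertion of Theorem~\ref{thm:main}. Its proof does not use that theorem.

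\section{Proofs for Section~\ref{sec:results}}\label{sec:proofs}

Both theorems rest on one sampling inequality for a set $A$ of strokes. We take $A=S_\alpha$ for the first theorem and $A=X$ for the second.

\subsection{Retrieval under a margin condition}\label{sec:main-proof}

\begin{lemma}[Sampling inequality]\label{lem:sampling}
For every fixed $A\subseteq\{1,\dots,M\}$ and $1\le k\le L$,
\[
\PP\bigl(|S_\beta\cap A|\ge k\text{ for some }\beta\ne\alpha\bigr)\le(P-1)\binom Lk\Bigl(\frac{|A|}M\Bigr)^k .
\]
\end{lemma}

\begin{proof}
Draw the strokes of each competitor one by one, without replacement. There are $(P-1)\binom Lk$ ways to choose a competitor and $k$ of its draws. These draws all land in $A$ with probability at most $(|A|/M)^k$: given that $j$ of them do, the next one does with probability $(|A|-j)/(M-j)\le|A|/M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The winner has at least $H_\alpha=L-F_-$ active strokes, and only $F_+$ active strokes lie outside $S_\alpha$. Thus
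\begin{equation}\label{eq:winner}
|S_{\ha}\cap S_\alpha|\ge L-F_--F_+ .
\end{equation}
On $\G$ the right-hand side is at least $(1-\delta)L-\rho>t$, so $\ha=\alpha$ or $t_*^{(\alpha)}\ge t+1$. This is \eqref{eq:success}. Conditionally on $S_\alpha$, Lemma~\ref{lem:sampling} with $A=S_\alpha$ and $k=t+1$ gives \eqref{eq:overlap}. The last assertion follows by inserting \eqref{eq:overlap} into \eqref{eq:success}.
\end{proof}

\subsection{Retrieval without a margin condition}

\begin{proof}[Proof of Theorem~\ref{thm:direct}]
For \eqref{eq:means} we condition on $S_\alpha$, but not on the cue. Different features are independent, so each $O_\mu$ is binomial.

If $\mu\in S_\alpha$, then $O_\mu=\sum_i\xi_i^\mu\sim\mathrm{Bin}(N,p)$, and
\[
\PP(O_\mu<\theta)\le\kappa^{-\theta}\,\EE\kappa^{O_\mu}
=\kappa^{-\theta}\bigl(1-(1-\kappa)p\bigr)^N\le\kappa^{-\theta}N^{-(1-\kappa)}=q_- .
\]
If $\mu\notin S_\alpha$, then $O_\mu\sim\mathrm{Bin}(N,r)$ with $r=p\,\PP(\eta^{(\alpha)}_1=1)\le Lp^2$. A union bound over sets of $\lceil\theta\rceil$ features gives
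\[
\PP(O_\mu\ge\theta)\le\min\bigl\{1,(Nr)^{\lceil\theta\rceil}\bigr\}\le(Nr)^\theta\le q_+ .
\]
Summing over $\mu$ proves \eqref{eq:means}.

If $F_-=0$, the target has the full score $L$. Then so does the winner, that is, $S_{\ha}\subseteq X$. The set $X$ is a function of $S_\alpha$ and the strokes, and is therefore independent of the competitors. Conditionally on $X$, Lemma~\ref{lem:sampling} with $A=X$ and $k=L$ yields
\begin{equation}\label{eq:rcu}
\PP(\ha\ne\alpha)\le\EE F_-+\EE\min\Bigl\{1,\,P\Bigl(\frac{|X|}M\Bigr)^L\Bigr\}.
\end{equation}
Since $\min\{1,y\}\le y^{1/L}$ for $y\ge0$, the last term is at most $P^{1/L}\,\EE|X|/M$. Now $|X|\le L+F_+$ and \eqref{eq:means} give \eqref{eq:direct}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:capacity}]
Let $P=o(M^L)$. If $P$ grows at most polynomially, the right-hand side of \eqref{eq:direct} tends to zero. Under the other assumption, we use that $|X|\le L+\rho$ on the good event, so that \eqref{eq:rcu} gives
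\[
\PP(\ha\ne\alpha)\le Lq_-+\PP\bigl(\G^c\bigr)+P\Bigl(\frac{L+\rho}M\Bigr)^L\to0
\]
uniformly in $\alpha$.

For the converse, fix any randomness in the tie-breaking rule. Concepts with the same stroke set have the same cue, so at most one of them is retrieved. Hence at least half of the concepts that have a duplicate are not retrieved. Two given concepts coincide with probability $1/\binom ML\ge M^{-L}$. Taking expectations and dividing by $P$, we obtain
\[
\max_{\alpha\le P}\PP(\ha\ne\alpha)\ge\frac12\Bigl(1-\bigl(1-M^{-L}\bigr)^{P-1}\Bigr)\ge\frac12\Bigl(1-e^{-P/(2M^L)}\Bigr).
\]
This tends to zero only if $P=o(M^L)$.
\end{proof}

\section{Concepts of Variable Size}\label{sec:var}

The proof of Theorem~\ref{thm:main} also covers the variable-size model of \cite[Section~7]{HHL}, with no further lemmas.

\subsection{Setting}
The sizes $L_\beta\in\{1,\dots,M\}$ are now i.i.d. Given the sizes, the $S_\beta$ are independent uniform sets with $|S_\beta|=L_\beta$. In the good event, $L$ is replaced by $L_\alpha$. Fix integers $1\le\ell\le u$ and weights $a,b>0$, and put $\mathcal A:=\{\beta:\ell\le L_\beta\le u\}$. The decoder $\ha_{\ell,u}$ maximises the penalised score $aH_\beta-bL_\beta$ over $\beta\in\mathcal A$. Set
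\[
\tau:=(1-\delta)\ell-\rho-\frac ba(u-\ell).
\]

\subsection{Retrieval with a penalised score}

\begin{theorem}[Variable sizes]\label{thm:var}
Suppose that $\tau>0$ and let $k=\lceil\tau\rceil$. Let $\mathcal B$ be the event that $\alpha\in\mathcal A$ and $|S_\beta\cap S_\alpha|\ge k$ for some $\beta\in\mathcal A\setminus\{\alpha\}$. Then
\[
\PP(\ha_{\ell,u}\ne\alpha,\ \alpha\in\mathcal A)\le\PP\bigl(\G^c,\ \alpha\in\mathcal A\bigr)+\PP(\mathcal B),
\qquad
\PP(\mathcal B)\le(P-1)\binom uk\Bigl(\frac uM\Bigr)^k .
\]
\end{theorem}

\begin{proof}
If $\alpha\in\mathcal A$ and the good event occurs, the winner $\beta=\ha_{\ell,u}$ satisfies
\[
|S_\beta\cap S_\alpha|\ge H_\beta-\rho\ge H_\alpha-\frac ba(L_\alpha-L_\beta)-\rho\ge\tau .
\]
This proves the first inequality. For the second, condition on all sizes and on $S_\alpha$, with $\alpha\in\mathcal A$. The count in the proof of Lemma~\ref{lem:sampling}, with $A=S_\alpha$, now has at most $(P-1)\binom uk$ terms, each at most $(u/M)^k$.
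\end{proof}

Adding $\PP(L_\alpha\notin[\ell,u])$ bounds the total error probability. In \cite[Theorem~7.3]{HHL} the overlap threshold is $\lfloor\tau\rfloor+1$. If $\tau$ is not an integer, this equals $k$, and Theorem~\ref{thm:var} implies that result. If $\tau$ is an integer, ties can occur, and the threshold printed there is too large by one.

\begin{remark}[The integer case]
Let all concepts have size $\ell=u=2$, take $\delta=1/2$, $\rho=0$ and $M=P=N^2$, and break ties uniformly. Then $\tau=1$. The probability $q$ of missing a given stroke of the target satisfies $q_-\ge q\ge(1-p)^N\sim1/N$. With threshold $2$, the error bound would be at most $q^2+Mq_++4/M=o(q)$.

However, with probability at least $2q(1-q)-Mq_+$, the set $X$ consists of a single stroke of the target. Given such an $X$, some competitor contains this stroke with probability $1-(1-2/M)^{M-1}\to1-e^{-2}$. The target then loses the tie with probability at least $1/2$. So the error probability is at least $(1-e^{-2}-o(1))\,q$.
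\end{remark}

\end{document}
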